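# THE OPTIMAL RATE OF RANDOMIZED BLACK-BOX NEWTON-TYPE METHODS FOR BOUND CONSTRAINED QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic minimization under bound constraints is studied for methods that access the Hessian only by solving linear systems of the kind arising in active set, semismooth Newton, and interior point algorithms. The systems are solved exactly, may have many right-hand sides, and may be chosen at random. For spectrum in $[1,\kappa]$, Peaceman–Rachford splitting converges with the factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is proved that no such method has a better worst-case factor uniformly in the dimension. For every integer $1\le p\le k$, after $k$ steps with $b$ right-hand sides each, the relative error on a suitable random problem of dimension $(2bk\kappa)^{O(p)}$ is at least $\frac12\rho^{k+k/p+3}$ with high probability. In particular, $n^\alpha$ steps can be necessary in dimension $n$, for a small absolute constant $\alpha>0$. In $L^2(\Omega)$, for prescribed numbers of right-hand sides, there is a random coercive problem on which every such method almost surely converges at best linearly.

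**Key words.** complementarity problems, semismooth Newton method, randomized algorithms, lower complexity bounds

## 1. Introduction

We consider

$$
\text{(P)}\qquad \min\ J(y)=\tfrac12(y,Ay)-(f,y)\quad\text{subject to } y\le 0
$$

in $\mathbb R^n$ or in $L^2(\Omega)$, where $A$ is self-adjoint and, for some $\kappa>1$,

$$
\text{(H)}\qquad I\le A\le\kappa I .
$$

Hintermüller, Ito, and Kunisch [HIK] identified the primal-dual active set strategy for (P) with a semismooth Newton method. They proved its local superlinear convergence in $L^2(\Omega)$ when $A$ is a positive multiple of the identity plus an operator from $L^2$ into $L^q$, $q>2$, and the data lie in $L^q$. They also showed that the natural slanting function of the max-operation fails without this norm gap.

Their counterexample concerns one linearization. It leaves open whether another choice of linear systems could be superlinearly convergent under (H) alone, or at least faster than operator splitting. One might select active sets at random, change the complementarity function, or probe each factorization with many random right-hand sides in order to predict later active sets. We show that none of these devices improves the worst-case convergence factor of the Peaceman–Rachford iteration.

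The paper is organized as follows. Section 2 describes the hard problems and replaces exact linear solves by rounds of matrix-vector products. Section 3 proves the lower bound in finite dimensions, and section 4 treats $L^2(\Omega)$. Two technical proofs are placed in Appendix A.

Negative results are available for particular Newton-type methods. They include cycling of the active set strategy [BG], its mesh dependence for obstacle problems [PH], and iteration bounds for classes of interior point methods [TY]. In the positive direction, interior point methods need order $\sqrt n$ steps up to logarithmic factors [KMY]; see [MVV] for recent work. For symmetric M-matrices the exponent can be reduced [V]. Randomization has been used in both active set and interior point methods [GG, LS].

Lower bounds for whole classes of algorithms go back to [NY]. For randomized algorithms with access to matrix-vector products, see [Si] and the recent papers [DEM, Sh]. The hard instances in those works are linear systems, which a single Newton step solves. Lower bounds for second order oracles [ArSS] conceal the nonlinearity by a rotation. This is not possible for (P), whose nonlinearity acts on known coordinates. We are not aware of an earlier lower bound for (P) covering arbitrary randomized methods with exact linear solves.

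Several ingredients of the proof are borrowed. Chains of hidden random directions are standard in lower bounds; see, e.g., [WS]. Likelihood ratios truncated by the overlap with a planted vector were used in [SAR]. The conditioning of Haar matrices on adaptive queries, and its realization by reflections, can be found in [RSF, Lu]. The main task here is to prevent the overlaps from growing geometrically with the number of queries. Such growth would limit the lower bound to order $\ln n$.

We now specify the class of methods. Throughout,

$$
c=\sqrt\kappa,\qquad \rho=\frac{c-1}{c+1}.
$$

The symbol $\|\cdot\|$ denotes the Hilbert space norm or the induced operator norm, and $|\cdot|$ acts componentwise.

**DEFINITION 1.** *A step with $b$ right-hand sides consists in choosing a symmetric matrix $S$ with $\|S\|\le1$ and a matrix $R\in\mathbb R^{n\times b}$, and receiving $Y$ and $AY$, where*

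$$
c(I-S)Y+(I+S)AY=R. \tag{1.1}
$$

*A $(k,b)$-method is given $n$, $\kappa$, and $f$, performs $k$ such steps, and returns $y^k\in\mathbb R^n$. Its choices are arbitrary Borel functions of the earlier answers and of a random seed independent of $A$.*

All other computation is free. The usual Newton-type systems are instances of (1.1), as explained in section 2. Our main result is the following, in which $y^*$ denotes the solution of (P).

**THEOREM 1.1.** *There is an absolute constant $C$ with the following property. Let $\kappa>1$, let $b\ge1$ and $1\le p\le k$ be integers, and let $n\ge(2bk\kappa)^{Cp}$. Then there exist $f\in\mathbb R^n$ and a random symmetric matrix $A$ satisfying* (H) *such that $y^*\neq0$ and, for every $(k,b)$-method,*

$$
\|y^k-y^*\|\ge\tfrac12\,\rho^{\,k+k/p+3}\,\|y^*\|
$$

*with probability at least $1-1/n$.*

The choice $p=1$ gives a lower bound in polynomial dimension. The choice $p=k$ matches the upper bound $\sqrt\kappa\,\rho^k$ of Proposition 2.1 up to a factor independent of $k$. The theorem concerns black-box access to $A$. It does not restrict algorithms that read the entries of $A$ or exploit further structure.

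## 2. Newton-type steps as rounds of matrix-vector products

Introduce the Cayley transform

$$
Q=(cI-A)(cI+A)^{-1}.
$$

Condition (H) is equivalent to $\|Q\|\le\rho$. With $U=(cI+A)Y$ and $V=(cI-A)Y$, system (1.1) becomes

$$
U=R+SV,\qquad V=QU. \tag{2.1}
$$

It is uniquely solvable, and knowing $(U,V)$ is equivalent to knowing $(Y,AY)$.

Let $D_1,D_2$ be nonnegative diagonal matrices with $D_1+D_2$ nonsingular. The system $D_1y+D_2Ay=g$ is equivalent to (1.1) with $S=(cD_2-D_1)(cD_2+D_1)^{-1}$ and a suitable $R$. This covers multiplication by $A$ and the systems of active set, smoothing, penalty, and interior point methods. The primal-dual active set step has $S=-1$ on the active set and $S=1$ on the inactive set. Any system $(A+B)y=g$ with $B$ symmetric positive semidefinite is covered by $S=(cI-B)(cI+B)^{-1}$.

Let $\lambda=f-Ay$ and $x=\lambda+cy$. The complementarity conditions of (P) say that $cy=\min(0,x)$, or equivalently that $|x|=\lambda-cy$. Hence (P) is equivalent to the modulus equation (cf. [vB])

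$$
x=f+Q(f-|x|),\qquad y=c^{-1}\min(0,x). \tag{2.2}
$$

Fixed point iteration for (2.2) is the Peaceman–Rachford method. Its rate is known [LM, GB].

**PROPOSITION 2.1.** *Let* (H) *hold, and set $x^0=f$, $x^{k+1}=f+Q(f-|x^k|)$, and $y^k=c^{-1}\min(0,x^k)$. Each iteration uses one step with one right-hand side, and $\|y^k-y^*\|\le\sqrt\kappa\,\rho^k\|y^*\|$.*

*Proof.* Take $S=0$ in (2.1). The iteration map has Lipschitz constant at most $\rho$, and $\|x^0-x^*\|=\|(cI-A)y^*\|\le\kappa\|y^*\|$. ∎

**The hard problems.** Under the assumptions of Theorem 1.1 put

$$
\begin{gathered}
L_0=\lceil (k+1)(1+1/p)\rceil,\qquad L=L_0+\lceil c\rceil,\qquad m=400L,\\
s=\Big\lfloor\frac{n}{2(L+1)m}\Big\rfloor,\qquad d=ms,\qquad \sigma=d^{-3},\qquad \eta=\rho^Ln^{-40}.
\end{gathered}
$$

Let $N$ be the least integer with $\rho^N\le\eta^3$, and set

$$
q=2LNbk+L,\qquad K=d^{1/(64p)}.
$$

Since $\rho\le e^{-2/c}$, we have $N\le3L+60c\ln n+1$. For large $C$ we also have $d\ge\sqrt n$, $K\ge(2bk\kappa)^{C/128}$, and $\ln n\le128k\ln K$. We may therefore assume that $K$ exceeds any fixed absolute constant and that

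$$
L,\ m,\ q,\ \ln d\ \le K. \tag{2.3}
$$

Divide the coordinates of $\mathbb R^d$ into $s$ groups of size $m$. In each group mark one coordinate, uniformly and independently. Let $\mu$ equal $m\nu$ at marked coordinates and $\nu$ elsewhere, where $\nu^2=1/(s(m^2+m-1))$. Then

$$
\|\mu\|=1,\qquad \mathbb E\mu_i^2=\frac1d,\qquad \frac1{2sm^2}\le\nu^2\le\mu_i^2\le\frac1s .
$$

Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero. The number $\omega=\|\Pi\mu\|$ is deterministic, and

$$
\omega^2=\frac{(m-1)^3}{m(m^2+m-1)}\ge1-\frac4m .
$$

With independent uniform signs $\varepsilon_i$, define the unit vectors

$$
a=(\varepsilon_i\mu_i)_{i=1}^d,\qquad z=\omega^{-1}\Pi\mu . \tag{2.4}
$$

Note that $z$ does not depend on the signs. The quantity $(w,z)$ is a sum of independent centered terms, one for each group $g$. The square of the range of the term for $g$ is at most $4\|w_g\|^2/s$. Hoeffding's lemma gives

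$$
\mathbb E\,e^{(w,z)}\le e^{\|w\|^2/(2s)},\qquad
\mathbb E_\varepsilon\, e^{(w,a)}\le \exp\Big(\tfrac12\sum_i\mu_i^2w_i^2\Big), \tag{2.5}
$$

where $\mathbb E_\varepsilon$ averages over the signs only.

Fix one possible value $(a_1,z_1)$ of (2.4), and let $(a_l,z_l)$, $2\le l\le L+1$, be independent copies. Denote by $\mathcal C(a)$ the cap of the unit sphere with center $a$ and angular radius $\arcsin\sigma$. It has diameter $2\sigma$. Given the $a_l$, choose independent Haar distributed orthogonal $d\times d$ matrices $O_1,\dots,O_L$, conditioned on

$$
O_lz_l\in\mathcal C(a_{l+1}). \tag{2.6}
$$

We refer to $O_l$ as *layer $l$*.

Reserve $L+1$ disjoint blocks of $2d$ coordinates in $\mathbb R^n$. Let $E_l^\pm w$ equal $(w,\pm w)/\sqrt2$ in block $l$ and zero elsewhere. As in a bridge rectifier, $|E_l^-w|=E_l^+|w|$. With $\rho_0=(1-1/n)\rho$ define

$$
f=E_1^-a_1,\qquad X=\sum_{l=1}^LE_{l+1}^-O_l\Pi(E_l^+)^T,\qquad Q_0=-\rho_0(X+X^T).
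$$

The ranges of all the $E_l^\pm$ are mutually orthogonal, so $\|Q_0\|\le\rho_0$. Finally, let $Z$ be an independent standard Gaussian element of the space of symmetric $n\times n$ matrices with the Frobenius norm, conditioned on $\|Z\|_F\le2n$. The hard problem is given by

$$
Q=Q_0+\eta Z,\qquad A=c(I-Q)(I+Q)^{-1}. \tag{2.7}
$$

It satisfies (H). The term $\eta Z$ ensures that exact answers are essentially no more informative than very accurate ones. This permits a reduction to the following class of procedures.

**DEFINITION 2.** *A layered scheme makes at most $q$ queries in $k+1$ rounds. A query is a vector $w$, and its answer is $O_lw$ (forward query) or $O_l^Tw$ (backward query). The layer, direction, and round of each query are fixed in advance. Each query is an affine function of the earlier answers in its round. The coefficients are Borel functions of the answers in previous rounds and of an independent seed.*

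**PROPOSITION 2.2.** *For every $(k,b)$-method there is a layered scheme that uses $k$ rounds and $q-L$ queries to produce a vector $\hat y$ with the following property. Conditionally on all $a_l$ and $O_l$, the law of $\hat y$ is within $n^{-2}$ in total variation of the law of the output $y^k$ for problem* (2.7).

The proof is in Appendix A.

## 3. Lower bounds: The finite dimensional case

We show that a layered scheme uncovers little more than one layer per round.

**THEOREM 3.1.** *For the distribution and parameters of section 2, and for every layered scheme, the following holds with probability at least $1-n^{-2}$. Every forward query $w$ to a layer $l>L_0$ satisfies $|(w,z_l)|\le\|w\|/100$.*

By conditioning on the seed we may assume that the scheme is deterministic. The information about layer $l$ is recorded by matrices $U_l$ and $V_l=O_lU_l$ with orthonormal columns.

- A forward query is orthogonalized against $U_l$ and normalized, giving a vector $u$. Its answer determines $v=O_lu$.
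- A backward query is orthogonalized against $V_l$ and normalized, giving a vector $v$. Its answer determines $u=O_l^Tv$.

When the answer is received, $u$ and $v$ are appended to $U_l$ and $V_l$. They are called forward or backward columns according to the query. If orthogonalization gives zero, nothing is appended. Asking and answering count as separate *moments*, and between them the new normalized vector is called *pending*. Put

$$
\gamma_l=U_l^Tz_l,
$$

and write $\gamma_l^f$ and $\gamma_l^b$ for the entries belonging to forward and backward columns.

For a set $\mathcal S$ of layers, let $\mathbb P^{\mathcal S}$ be the law obtained by dropping condition (2.6) for $l\in\mathcal S$. The true law is $\mathbb P=\mathbb P^\emptyset$. Under $\mathbb P^{\mathcal S}$:

- if $l\in\mathcal S$, the signs of $a_{l+1}$ are independent of all other variables;
- if $l,l+1\in\mathcal S$, the whole vector $a_{l+1}$ is independent of all matrices and of the other $a_j$.

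Here and below, references to a layer $L+1$ are to be omitted.

**LEMMA 3.1.** *Fix a moment and disjoint sets of layers $\mathcal S,\mathcal S'$. On the $\sigma$-field generated by the answers so far, all $a_j$, and all $O_j$ with $j\notin\mathcal S$,*

$$
d\mathbb P^{\mathcal S'}=\prod_{l\in\mathcal S}\Lambda_l\;d\mathbb P^{\mathcal S\cup\mathcal S'},
$$

*where $\Lambda_l$ depends only on $V_l$, $\gamma_l$, and $a_{l+1}$. If $d\|\gamma_l\|^2\le d^{1/4}$, then*

$$
\Lambda_l\le\exp\big(5K^2+\tfrac d2\|\gamma_l\|^2\big)\,\mathbf 1\{\|V_l^Ta_{l+1}-\gamma_l\|\le2\sigma\}. \tag{3.1}
$$

*Proof.* Condition on the stated $\sigma$-field under $\mathbb P^{\mathcal S\cup\mathcal S'}$. The matrices $O_l$, $l\in\mathcal S$, are then independent Haar matrices subject to $O_lU_l=V_l$. This follows by induction over the queries, since each query is determined by earlier answers. Thus $O_lz_l$ is uniform on

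$$
\Sigma=\{x:\ \|x\|=1,\ V_l^Tx=\gamma_l\}.
$$

The density formula follows, with $\Lambda_l$ equal to the normalized measure of $\mathcal C(a_{l+1})\cap\Sigma$ in $\Sigma$, divided by that of $\mathcal C(a_{l+1})$ in the unit sphere. It vanishes if the indicator in (3.1) does.

On the unit sphere of $\mathbb R^D$, a cap of angular radius $\arcsin t$ has normalized measure

$$
\frac{\int_0^tx^{D-2}(1-x^2)^{-1/2}\,dx}{2\int_0^1x^{D-2}(1-x^2)^{-1/2}\,dx}\in\Big[\frac{t^{D-1}}{\pi D},\ t^{D-1}\Big].
$$

The sphere $\Sigma$ has radius $r=(1-\|\gamma_l\|^2)^{1/2}>\sigma$. Its intersection with $\mathcal C(a_{l+1})$ is empty or a cap of diameter at most $2\sigma$, for which $t\le\sigma/r$. Since $V_l$ has at most $q$ columns, we obtain $\Lambda_l\le\pi d\,\sigma^{-q}r^{-d}$. Now use (2.3) and $-\ln(1-x)\le x+x^2$ for $0\le x\le\frac12$. ∎

The next lemma expresses the limitation of linear steps. Although $a$ determines $z$, no small space of affine maps, fixed in advance, turns $a$ into a vector well correlated with $z$. No bounds on the maps are assumed.

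**LEMMA 3.2.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal M\subset\mathbb R^{d\times d}$ and $\mathcal B\subset\mathbb R^d$ be fixed linear spaces of dimension at most $D$, where $D\ge2$, and let $\beta\ge C_1D\ln d$. For $(a,z)$ as in* (2.4), *with probability at least $1-e^{-\beta}$,*

$$
d\,(w,z)^2\le C_1m^3\beta
$$

*for all $\tilde a$ with $\|\tilde a-a\|\le2\sigma$ and all unit vectors $w\in\mathcal M\tilde a+\mathcal B$.*

Its proof is also in Appendix A.

*Proof of Theorem 3.1.* Write $l-1=(p+1)j+e(l)$ with $0\le e(l)\le p$, and set

$$
t(l)=l-j,\qquad T_l=K^{7+5e(l)},\qquad T=K^{7+5p}.
$$

Then $t(1)=1$ and $K^4T\le d^{1/4}$. For every $l$,

$$
\text{either}\quad t(l+1)=t(l),\qquad\text{or}\quad t(l+1)=t(l)+1\ \text{ and }\ T_{l+1}=K^5T_l. \tag{3.2}
$$

We monitor layer $l$ during the rounds preceding round $t(l)$. Writing $\mu=|a_{l+1}|$, we impose three conditions:

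- (F) $d\,(u,z_l)^2\le T_l$ for every forward column $u$ of $U_l$;
- (B) $d\,(v,a_{l+1})^2\le K^4$ for every backward column $v$ of $V_l$;
- (I) $\big|d\sum_i\mu_i^2v_iv_i'-(v,v')\big|\le d^{-1/4}$ for every forward column $v$ and every column $v'$ of $V_l$.

A pending vector is tested as though it had already been appended. If (I) and (B) fail simultaneously, we count this as a failure of (I).

By (2.6), a backward column satisfying (B) contributes at most $2K^4$ to $d\|\gamma_l\|^2$. Conditions (F) and (B) are tested before the answer is given. Hence, up to and including the moment of the first failure, all monitored layers satisfy

$$
d\|\gamma_l^b\|^2\le2K^5,\qquad d\|\gamma_l\|^2\le KT_l. \tag{3.3}
$$

Whenever (3.3) holds, Lemma 3.1 gives

$$
\Lambda_l\le e^{KT_l}. \tag{3.4}
$$

We shall prove that a given condition, in a given layer and at a given moment, is the first to fail with probability at most $e^{-K^2}$.

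*Step 1: Averaging over the signs.* Suppose that (3.3) and (I) hold in layer $l$. Neither involves the signs of $a=a_{l+1}$. Let $\theta=V_l^f\gamma_l^f$, where $V_l^f$ consists of the forward columns. The indicator in (3.1) is at most

$$
\exp\big(d(\theta,a)-d\|\gamma_l^f\|^2+2\sigma d\big).
$$

Moreover, (I) gives

$$
d^2\sum_i\mu_i^2\theta_i^2\le(1+qd^{-1/4})\,d\|\gamma_l^f\|^2\le d\|\gamma_l^f\|^2+1 .
$$

When (2.5) is applied, the terms containing $\gamma_l^f$ cancel, and we find

$$
\mathbb E_\varepsilon\Lambda_l\le\exp\big(6K^2+\tfrac d2\|\gamma_l^b\|^2\big)\le e^{2K^5}. \tag{3.5}
$$

Unlike (3.4), this bound does not depend on $T_l$.

Suppose in addition that a backward vector $v$ is pending and has passed test (I). It is orthogonal to the earlier columns. Hence, for $w=d\theta\pm K\sqrt d\,v$,

$$
\begin{aligned}
\tfrac12\sum_i\mu_i^2w_i^2
&\le\tfrac12\big(d\|\gamma_l^f\|^2+1\big)+Kd^{-1/4}\sqrt{qd}\,\|\gamma_l^f\|+\tfrac12K^2m\\
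&\le\tfrac d2\|\gamma_l^f\|^2+2+\tfrac12K^3 .
\end{aligned}
$$

The indicator that $v$ violates (B) is at most $\sum_\pm\exp(\pm K\sqrt d\,(v,a)-K^3)$. The same computation therefore yields

$$
\mathbb E_\varepsilon\big[\Lambda_l\,\mathbf 1\{v\text{ violates (B)}\}\big]\le\exp\big(6K^2-\tfrac12K^3+\tfrac d2\|\gamma_l^b\|^2\big). \tag{3.6}
$$

*Step 2: First failure of* (B) *in layer $l$.* Change the measure to $\mathbb P^{\{l\}}$ and apply (3.6). Under this measure, given the past and $z_l$, a new backward column $u$ of $U_l$ is uniform on the unit sphere of a subspace of dimension at least $d-q$. The even moments of $(u,z_l)$ are at most those of a centered Gaussian variable with variance $1/(d-q)$. Conditionally on the past,

$$
\mathbb E\exp\big(\tfrac12(d-q-1)(u,z_l)^2\big)\le\sqrt d .
$$

Multiplying these estimates, we obtain

$$
\mathbb E^{\{l\}}\big[\exp\big(\tfrac d2\|\gamma_l^b\|^2\big)\mathbf 1\{d\|\gamma_l^b\|^2\le2K^5\}\big]\le e\,d^{q/2}\le e^{K^2}.
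$$

The probability in question is thus at most $\exp(7K^2-K^3/2)\le e^{-K^2}$.

*Step 3: First failure of* (I) *in layer $l$.* Layers $l$ and $l+1$ are both monitored. By (3.4), passing to $\mathbb P^{\{l,l+1\}}$ costs a factor of at most $e^{2KT}$.

Under this measure, each forward column $v$ of $V_l$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. Consequently $\|v\|_\infty\le d^{-3/8}$, except with probability $2d\exp(-d^{1/4}/4)$.

The vector $\mu$ is independent of the answers. Given the answers, $d\sum_i\mu_i^2v_iv_i'$ has mean $(v,v')$. It is a sum of independent terms indexed by the groups $g$, with ranges at most $2m\|v\|_\infty\|v'_g\|$. By Hoeffding's inequality the probability in question is at most

$$
e^{2KT}\Big(2qd\,e^{-d^{1/4}/4}+2q^2e^{-d^{1/4}/(2m^2)}\Big)\le e^{-K^2}.
$$

*Step 4: First failure of* (F) *in layer $l+1$, before round $t(l)$.* Layer 1 is never monitored, so $l\ge1$. Conditions (3.3) and (I) hold in layers $l$ and $l+1$. Pass to $\mathbb P^{\{l,l+1\}}$ and average over the signs of $a_{l+1}$ and $a_{l+2}$. By (3.5) this costs at most $e^{4K^5}$. The pending vector $u$ is now independent of $z_{l+1}$. Thus (2.5) bounds the probability by

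$$
2\exp\Big(4K^5-\frac{T_{l+1}}{2m}\Big)\le2\exp\big(4K^5-\tfrac12K^6\big)\le e^{-K^2}.
$$

*Step 5: First failure of* (F) *in layer $l+1$, during round $t(l)$.* By (3.2) this is the only remaining case, and $T_{l+1}=K^5T_l$. The scheme may already have obtained $a_{l+1}$ to high accuracy, but only within the current round.

Pass to $\mathbb P^{\{l+1\}}$ and use (3.5) for layer $l+1$. The probability is at most $e^{2K^5}\mathbb P^{\{l+1\}}(\mathcal E)$. Here $\mathcal E$ is the event that layer $l$ satisfies (3.3) at the start of the round and that the pending vector $u$ violates (F).

Freeze $U_l$, $V_l$, and $\Lambda_l$ at the start of the round. Condition on the answers up to that time, on all $a_j$, on all $O_j$ with $j\ne l$, and on $\tilde a=O_lz_l$. Then $O_l$ is Haar distributed subject to $O_lU_l=V_l$ and $O_lz_l=\tilde a$. It can be generated as follows. Draw a fresh Haar matrix $O'$ subject only to $O'U_l=V_l$, and set

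$$
h=\tilde a-O'z_l,\qquad O_l=\Big(I-2\frac{hh^T}{\|h\|^2}\Big)O',
$$

with $O_l=O'$ if $h=0$. Indeed $V_l^Th=0$, so both constraints hold. The resulting law is invariant under right multiplication by orthogonal matrices fixing $U_l$ and $z_l$, and this identifies it.

An answer from layer $l$ now differs from the answer for $O'$ by a scalar multiple of $h$ or of $O'^Th$. Queries depend affinely on the earlier answers of the round. By induction, every query and every answer of this round has the form

$$
w^0+\sum_{i\le q}\lambda_iM_ih .
$$

The $\lambda_i$ are scalars. The vector $w^0$ and the matrices $M_i$ are determined by the previous rounds, by $O'$, and by the $O_j$ with $j\ne l$.

The vector $u$ lies in the span of the forward queries and backward answers of layer $l+1$, including those of previous rounds. Hence

$$
u\in\mathcal M\tilde a+\mathcal B,\qquad \dim\mathcal M,\ \dim\mathcal B\le2K^2,
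$$

where $\mathcal M$ and $\mathcal B$ are determined by the data just listed and by $z_l$.

Take $\beta=2KT_l$. Then Lemma 3.2 is applicable, and $C_1m^3\beta<T_{l+1}$. On $\mathcal E$ its conclusion therefore fails for $\mathcal M$, $\mathcal B$, and $a_{l+1}$. This last event does not involve $\tilde a$. Under $\mathbb P^{\{l,l+1\}}$, with $O'$ drawn by the same rule, $a_{l+1}$ is independent of $(\mathcal M,\mathcal B)$, so the event has probability at most $e^{-\beta}$. Lemma 3.1 and (3.4), applied at the start of the round, give

$$
\mathbb P^{\{l+1\}}(\mathcal E)\le e^{KT_l-\beta}\le e^{-K^8}.
$$

This proves the bound $e^{-K^2}$ in the last case.

*Step 6: Conclusion.* There are at most $6K^2$ choices of a condition, a layer, and a moment. No condition fails, except with probability $6K^2e^{-K^2}\le n^{-2}$. For $l>L_0$,

$$
t(l)\ge1+\frac{p}{p+1}(l-1)\ge k+2,
$$

so layer $l$ is monitored throughout. Each forward query $w$ lies in the range of the final matrix $U_l$. By (3.3),

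$$
|(w,z_l)|\le\|\gamma_l\|\,\|w\|\le d^{-3/8}\|w\|\le\|w\|/100. \qquad ∎
$$

*Proof of Theorem 1.1.* We first solve (2.2) with $Q_0$ in place of $Q$. Since $Q_0f=0$, substitution shows that the solution is

$$
\bar x=\sum_{l=1}^{L+1}E_l^-x_l,\qquad x_1=a_1,\qquad x_{l+1}=\rho_0O_l\Pi|x_l| .
$$

Induction using (2.6) gives

$$
\|x_l\|\le\rho^{l-1},\qquad \|x_l-(\rho_0\omega)^{l-1}a_l\|\le2\sigma(l-1)\rho^{l-1}.
$$

We have $\omega^{2L}\ge0.99$, $(1-1/n)^L\ge0.99$, and $(|a_l|,z_l)=\omega$. It follows that

$$
(|x_l|,z_l)\ge0.9\,\rho^{l-1}\qquad\text{for }l\le L. \tag{3.7}
$$

For $\bar y=c^{-1}\min(0,\bar x)$,

$$
-2c\,(E_l^+)^T\bar y=|x_l|,\qquad \frac12\le c^2\|\bar y\|^2\le\frac1{2(1-\rho^2)} . \tag{3.8}
$$

Given a $(k,b)$-method, take the scheme of Proposition 2.2. Add a final round with the forward queries $-2c(E_l^+)^T\hat y$, $1\le l\le L$. By Theorem 3.1 and Proposition 2.2, with probability at least $1-2n^{-2}$ the vectors $w_l=-2c(E_l^+)^Ty^k$ satisfy

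$$
|(w_l,z_l)|\le\|w_l\|/100\qquad\text{for }L_0<l\le L .
$$

Put $\delta_l=\|w_l-|x_l|\|$. By (3.7),

$$
0.9\rho^{l-1}\le\delta_l+(\delta_l+\rho^{l-1})/100,
$$

so $\delta_l\ge0.8\rho^{l-1}$. Summing over $l$, and using (3.8) and $\rho^{2(L-L_0)}\le e^{-4}$, we obtain

$$
c^2\|y^k-\bar y\|^2\ge0.16\,\frac{1-e^{-4}}{1-\rho^2}\,\rho^{2L_0}\ge(0.56)^2\rho^{2L_0}c^2\|\bar y\|^2 .
$$

It remains to account for $\eta Z$. The contraction property of (2.2) gives

$$
c\|y^*-\bar y\|\le\|x^*-\bar x\|\le\frac{2n\eta\,(1+\|\bar x\|)}{1-\rho}\le\frac{\rho^L}{100}.
$$

Together with (3.8), this yields

$$
\|y^*\|\ge\frac1{2c},\qquad \|y^k-y^*\|\ge\tfrac12\rho^{L_0}\|y^*\|, \tag{3.9}
$$

the first inequality holding for every realization. Since $L_0\le k+k/p+3$, the proof is complete. ∎

Allowing $\kappa$ to grow with $n$ gives a polynomial lower bound at fixed accuracy.

**COROLLARY 3.1.** *There is an absolute constant $\alpha>0$ such that the following holds for all sufficiently large $n$. Let $k=b=\lfloor n^\alpha\rfloor$ and $\kappa=400k^2$. There is a random problem* (P) *in $\mathbb R^n$ satisfying* (H) *on which every $(k,b)$-method has $\|y^k-y^*\|\ge\|y^*\|/4>0$ with probability at least $1-1/n$.*

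*Proof.* Take $\alpha=1/(5C)$ and $p=1$. Bernoulli's inequality gives

$$
\rho^{2k+3}\ge1-\frac{2(2k+3)}{20k+1}\ge\frac12. \qquad ∎
$$

*Remark 3.1.* Corollary 3.1 excludes step counts polylogarithmic in $n$ and $\kappa$ for all methods of Definition 1. The exponent obtained here is very small. We have not determined the optimal dependence on $n$. In particular, the results leave open whether a randomized method can improve on the exponent $\frac12$ of interior point methods. □

## 4. The infinite dimensional case

Let $\Omega$ be a bounded domain. Definition 1 carries over to $L^2(\Omega)$, with $S$ a self-adjoint contraction. Measurability of operators refers to the strong operator topology. A method now runs indefinitely and returns an iterate $y^k$ after step $k$. Proposition 2.1 and its proof remain valid.

**THEOREM 4.1.** *Let $\kappa>1$ and let $(b_k)$ be any sequence of positive integers. There exist $f\in L^\infty(\Omega)$ and a random self-adjoint operator $A$ on $L^2(\Omega)$ satisfying* (H) *such that every method using at most $b_k$ right-hand sides in step $k$ satisfies*

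$$
\liminf_{k\to\infty}\|y^k-y^*\|^{1/k}\ge\rho\qquad\text{almost surely.}
$$

*For the Peaceman–Rachford method the limit exists almost surely and equals $\rho$.*

*Proof.* For $j\ge1$ let $(A_j,f_j)$ be the problem of section 2 with $k=p=j$ and $b=\max_{i\le j}b_i$, in an admissible dimension $n_j\ge2^j$. Choose the $A_j$ independently, and denote the solutions by $y_j^*$.

Partition $\Omega$ into sets $\Omega_j$ of measure $|\Omega|/(j(j+1))$. Divide $\Omega_j$ into $n_j$ cells of equal measure. The normalized characteristic functions of these cells identify $\mathbb R^{n_j}$ with a subspace $H_j\subset L^2(\Omega)$, preserving norm and order.

Let $A=A_j$ on $H_j$, let $A=I$ on the orthogonal complement of all $H_j$, and set $f=\sum_jj^{-2}f_j$. The entries of $f_j$ are at most $s^{-1/2}$ in absolute value, and $n_j/s=O(j^2)$ for fixed $\kappa$. Therefore $\|f_j\|_{L^\infty}=O(j^2)$. The supports are disjoint, so $f\in L^\infty(\Omega)$. The pointwise optimality conditions show that $y^*=\sum_jj^{-2}y_j^*$.

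Fix $j$ and condition on all $A_i$ with $i\ne j$. Use the block indices 1 and 2 for $H_j$ and $H_j^\perp$. Then $Q=\operatorname{diag}(Q_1,Q_2)$ with $Q_2$ known. Eliminating the second block from (2.1) leaves a system of the same form on $H_j$. Its right-hand side is known, and $S$ is replaced by the symmetric matrix

$$
\hat S=S_{11}+S_{12}Q_2(I-S_{22}Q_2)^{-1}S_{21}.
$$

To see that $\|\hat S\|\le1$, let $v_1$ be given and determine $u$ and $v_2$ from $u=Sv$ and $v_2=Q_2u_2$. Then $u_1=\hat Sv_1$. Since $\|u\|\le\|v\|$ and $\|v_2\|\le\|u_2\|$, we have $\|u_1\|\le\|v_1\|$.

The solution of the reduced system determines the full answer. Thus the first $j$ steps, followed by projection of $j^2y^j$ onto $H_j$, form a $(j,b)$-method for $(A_j,f_j)$. By Theorem 1.1 and (3.9),

$$
\|y^j-y^*\|\ge\frac{\rho^{j+4}}{4cj^2}
$$

except with probability $2^{-j}$. The Borel–Cantelli lemma proves the first assertion. The second then follows from Proposition 2.1. ∎

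*Remark 4.1.* The proof still applies if the method is told finitely many of the solutions $y_j^*$ in advance. These provide starting points arbitrarily close to $y^*$. The problems in Theorem 4.1 are coercive and have bounded data. Hence the smoothing hypothesis in [HIK, Thm. 4.1] cannot simply be dropped, even if the active set strategy is replaced by an arbitrary randomized method of the above kind. □

## Appendix A

*Proof of Proposition 2.2.* Fix all $a_l$ and $O_l$, and the seed of the method. A standard Gaussian vector in dimension at most $n^2$ has norm greater than $2n$ with probability at most $e^{-n^2/2}$. We may therefore drop the conditioning on $Z$. We also disregard the events on which one of the Gaussian draws below exceeds this bound. Answers may be defined arbitrarily on those events. Spaces of symmetric matrices carry the Frobenius norm.

*The geometry of one step.* Collect the previous answers to (2.1) in matrices $U,V$. They confine $Q$ to the affine space

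$$
\mathcal X=\{Q=Q^T:\ QU=V\}.
$$

Let $\bar Q$ be the orthogonal projection of $Q_0$ onto $\mathcal X$. Let $\xi$ be standard Gaussian on $\mathcal X_0=\{\Xi=\Xi^T:\Xi U=0\}$, and denote the law of $\bar Q+\eta\xi$ by $\mathcal N_{\mathcal X}$. Assume for now that

$$
\|\bar Q-Q_0\|_F\le2nk\eta. \tag{A.1}
$$

Then $\|\bar Q+\eta\xi\|\le\rho$ on the ball $\|\xi\|_F\le4n$.

The answer to the next step $(S,R)$ is equivalent to $W=\Phi(Q)R$, where

$$
\Phi(Q)=Q(I-SQ)^{-1}
$$

is symmetric. Let $P'$ project onto the orthogonal complement of the range of $U-SV$. Let $P''\le P'$ project onto the orthogonal complement of the ranges of $U-SV$ and $R$. The map

$$
\mathcal P\Xi=P'\Xi P'-P''\Xi P''
$$

is an orthogonal projection on symmetric matrices. On $\mathcal X$ we have $\Phi(Q)(U-SV)=V$, so $\Phi(Q)-P'\Phi(Q)P'$ is already known. The new answer is therefore equivalent to $\mathcal P\Phi(Q)$. Define

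$$
\phi(\xi)=\eta^{-1}\mathcal P\Phi(\bar Q+\eta\xi),\qquad
\tilde\phi(\xi)=\eta^{-1}\mathcal P\tilde\Phi(\bar Q+\eta\xi),\qquad
\tilde\Phi(Q)=\sum_{j<N}Q(SQ)^j .
$$

Let $\phi_0$ be the affine approximation of $\phi$ at zero.

With $G=(I-SQ)^{-1}$ we have $D\Phi(Q)\Xi=G^T\Xi G$, $\|G\|\le n$, and $\|G^{-1}\|\le2$. Since $G(U-SV)=U$, this derivative maps $\mathcal X_0$ onto $\{\Xi=\Xi^T:\Xi=P'\Xi P'\}$. Hence $D\phi_0$ maps onto the range of $\mathcal P$ and has a right inverse of norm at most 4.

On the ball, the second derivative of $\Phi$ is bounded by $2n^3$. Moreover, $\Phi-\tilde\Phi=\Phi(Q)(SQ)^N$, with $\rho^N\le\eta^3$ and $N\le n$. Consequently both $\phi$ and $\tilde\phi$ are within $n^{-30}$ of $\phi_0$ in the $C^1$-norm on the ball. Using the right inverse, we can write each of them as $\phi_0\circ\Psi$, where $\Psi$ is within $4n^{-30}$ of the identity in the $C^1$-norm. This has two consequences.

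(i) *The laws of $\phi(\xi)$ and $\tilde\phi(\xi)$ differ by at most $n^{-10}$ in total variation.* Each such $\Psi$ is injective. By the change of variables formula, it transports the Gaussian measure on the ball to a measure whose density on the image is the Gaussian density times $1+O(n^{-28})$. Both laws are thus within $O(n^{-28})$ of that of $\phi_0(\xi)$.

(ii) *Draw $Q$ from $\mathcal N_{\mathcal X}$, and let $\mathcal X'$ be the affine space determined by the new answer. Redrawing $Q$ from $\mathcal N_{\mathcal X'}$ changes the joint law of $Q$ and the answer by at most $n^{-10}$.* Within the ball, the level sets of $\phi$ correspond to the affine spaces

$$
\mathcal X'=\{Q\in\mathcal X:\ Q(R+SW)=W\}.
$$

Condition on $\xi$ lying in the ball. By the coarea formula, the conditional law on a level set is $\mathcal N_{\mathcal X'}$, restricted to the ball and reweighted by $\det(D\phi\,D\phi^T)^{-1/2}$. This weight is constant up to a factor $1+O(n^{-28})$. If the level set meets the ball of radius $2n$, the restriction removes mass at most $e^{-n^2/2}$. This proves (ii).

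*Comparison of the processes.* Consider the process that draws a fresh $Q$ from the current $\mathcal N_{\mathcal X}$ before every step and then answers exactly. In this process the distance from $Q_0$ to $\mathcal X$ grows by at most $2n\eta$ per step, so (A.1) holds. By (ii) and induction, its sequence of answers is within $O(kn^{-10})$ in total variation of the true sequence. By (i), using $\tilde\phi$ in place of $\phi$ costs a further $O(kn^{-10})$. The total error is less than $n^{-2}$.

It remains to realize the last process as a layered scheme. If $P$ projects onto the orthogonal complement of the range of $U$, then

$$
\bar Q+\eta\xi=PQ_0P+Q',
$$

where $Q'$ is determined by the previous answers and the scheme's own random draw $\xi$. To evaluate $\tilde\phi(\xi)$ it suffices to apply $\tilde\Phi(\bar Q+\eta\xi)$ to a basis of the range of $P'-P''$. This range has dimension at most $b$. Hence at most $Nb$ products with $Q_0$ are needed, and the vector in each product is an affine function of the earlier products of the step.

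One product with $Q_0$ requires one forward and one backward query to each layer. After padding with zero queries, each step becomes a round of $2LNb$ queries. ∎

*Proof of Lemma 3.2.* We use two published results. Constants in this proof are absolute.

- *Sign patterns* [Ma, Thm. 6.2.1]. If $M_0\ge D\ge2$, then $M_0$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(50\Delta M_0/D)^D$ sign patterns.
- *Hanson–Wright inequality* [RV, Thm. 1.1]. If $\varepsilon$ is a vector of independent uniform signs, then
$$
\mathbb P\big(|(\varepsilon,B\varepsilon)-\operatorname{tr}B|>t\big)\le2\exp\Big(-c_0\min\Big(\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\Big)\Big).
$$
For nonzero $B\ge0$ it follows that $(\varepsilon,B\varepsilon)\ge\frac12\operatorname{tr}B$, except with probability $2\exp(-c_0\operatorname{tr}B/(4\|B\|))$.

We also need a consequence of (2.5). For $0\le H\le I$ and an independent standard Gaussian vector $g$,

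$$
\mathbb Ee^{s(z,Hz)/4}=\mathbb Ee^{\sqrt{s/2}\,(H^{1/2}g,z)}\le\mathbb Ee^{(g,Hg)/4}\le e^{\operatorname{tr}H/2}.
$$

Thus

$$
\mathbb P\big(s(z,Hz)>2\operatorname{tr}H+8\beta\big)\le e^{-2\beta}. \tag{A.2}
$$

In particular, the orthogonal projection $P_{\mathcal B}$ onto $\mathcal B$ satisfies $s\|P_{\mathcal B}z\|^2\le10\beta$, except with probability $e^{-2\beta}$. We may therefore replace $\mathcal M$ by $(I-P_{\mathcal B})\mathcal M$ and consider only vectors $M\tilde a$.

Put $r=C_2m^2\beta$ with a large constant $C_2$, and $\delta^2=\nu^2r/4$. Then $\delta^2\ge1/d$. Since $d=ms$, it is enough by homogeneity to prove that, for all $M\in\mathcal M$ and all admissible $\tilde a$,

$$
\|M\tilde a\|\le\delta\quad\Longrightarrow\quad|(M\tilde a,z)|\le C_3\,\delta\,m\sqrt{\beta/s}. \tag{A.3}
$$

Associate with $M$ the matrices

$$
H=M^TM(I+M^TM)^{-1},\qquad H'=MM^T(I+MM^T)^{-1},\qquad G=(I+MM^T)^{-1}M .
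$$

All three have norm at most one, and

$$
\operatorname{tr}H=\operatorname{tr}H',\qquad H\le M^TM,\qquad GG^T\le H',\qquad M=G+H'M .
$$

Parametrize $\mathcal M$ linearly by $\mathbb R^D$. The entries of $H,H',G$ are rational functions with the positive common denominator $\det(I+M^TM)$. Numerators and denominator have degree at most $2d$.

Compare each entry with every point of $d^{-4}\mathbb Z\cap[-1,1]$. This involves $O(d^6)$ polynomials. Choosing one matrix for each sign pattern gives a set $\mathcal M_0\subset\mathcal M$ with

$$
|\mathcal M_0|\le d^{O(D)}\le e^{\beta/2}.
$$

Every triple $(H,H',G)$ is within $d^{-3}$ in operator norm of a triple $(H_0,H_0',G_0)$ arising from $\mathcal M_0$.

For each element of $\mathcal M_0$, the applicable statement below holds except with probability $3e^{-2\beta}$.

(a) *If $\operatorname{tr}H_0\ge r$, then $(a,H_0a)\ge2\delta^2$.* Condition on $\mu$ and apply the Hanson–Wright inequality to $B=\operatorname{diag}(\mu)H_0\operatorname{diag}(\mu)$. Here $\operatorname{tr}B\ge\nu^2r$ and $\|B\|\le m^2\nu^2$.

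(b) *If $\operatorname{tr}H_0<r$, then $(z,H_0'z)\le3r/s$ and $(G_0a,z)^2\le12\beta r/s^2$.* The first estimate follows from (A.2). For the second, condition on $\mu$. By (2.5), $(a,G_0^Tz)^2\le4\beta\|G_0^Tz\|^2/s$ except with probability $2e^{-2\beta}$. Now use $G_0G_0^T\le H_0'$.

All these statements and the bound on $P_{\mathcal B}z$ hold simultaneously with probability at least $1-e^{-\beta}$. On this event, let $\|M\tilde a\|\le\delta$ and choose an approximating triple. Then

$$
(a,H_0a)\le(\tilde a,H\tilde a)+O(d^{-3})\le\delta^2+O(d^{-3})<2\delta^2,
$$

so case (b) applies. Consequently

$$
\begin{aligned}
|(M\tilde a,z)|&\le|(G\tilde a,z)|+\|M\tilde a\|\,\|H'z\|\\
&\le\frac{\sqrt{12\beta r}}s+\delta\sqrt{\frac{3r}s}+O\big((1+\delta)d^{-3}\big).
\end{aligned}
$$

We have $\sqrt{r/s}\le\sqrt8\,m\delta$, $r=C_2m^2\beta$, and $\delta\ge d^{-1/2}$. Each term is therefore $O(\delta m\sqrt{\beta/s})$, which proves (A.3). ∎
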